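# The price of memory for recursive U-quantiles and U-statistics of any order

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Asymptotic efficiency, limited memory, on-line estimator, recursive designs, slice rank, U-statistics.

*AMS 2020 subject classifications.* Primary 62L12, 62G20; secondary 15A69, 68W27.

**Abstract**

Let $h$ be a symmetric kernel with $m\ge2$ arguments. A quantile of $h(X_1,\dots,X_m)$, or its mean if $h$ is bounded, is to be estimated from a known number $n$ of i.i.d. observations. The memory has $\gamma$ cells, each holding one observation or $\log_2n$ bits. Recursive designs lose an amount of efficiency of order $1/\gamma$ (Hössjer, 1997). For every $m$ and every kernel we find the nonparametric minimax loss, up to powers of $\log n$ in the memory and an additive term $n^{-c}$. It is governed by the distance of the Hoeffding projections from functions of small slice rank or, equivalently, by the eigenvalues of the two-argument sections of the kernel. The equivalence rests on a dimension-free inequality for tensors. One pass attains the bound, and $P$ passes gain at most a factor $P$ in memory, to the same accuracy. For quantiles we assume continuously distributed kernel values, measure errors on the probability scale and take the least favourable level. When $m=2$ we also give a local lower bound at any fixed level.

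## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. with distribution $F$ on a measurable space $\mathcal X$, and let $h:\mathcal X^m\to\mathbb R$ be symmetric and measurable, $m\ge2$. Write $H_F$ for the distribution function of $h(X_1,\dots,X_m)$. We study the estimation of

**(Q)** the quantile $\theta=H_F^{-1}(p)$, where $0<p<1$;

**(S)** the mean $\theta=\int t\,dH_F(t)$, when $0\le h\le1$.

The efficient off-line estimators are the U-quantile (Serfling, 1984) and the U-statistic. The Hodges–Lehmann estimator of location, the Theil–Sen slope and the scale estimators based on $|x-y|$ are all U-quantiles.

Hössjer (1997) extended the recursive quantile estimator of Holst (1987) to problem (Q). His estimator evaluates the kernel at $\gamma$ new tuples per observation, and its asymptotic variance exceeds the off-line variance by a multiple of $1/\gamma$. This raises the question of how much of the loss is due to the method, and how much is forced on every estimator that cannot keep the sample.

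Let $R_n(\gamma)$ be the minimax excess of the normalized mean squared error over the efficient variance, for one-pass estimators with $\gamma$ memory cells. Under the conditions of Section 3, and at the least favourable level in problem (Q), we prove

$$c\,\Lambda(C\gamma\log n)-Cn^{-1/3}\ \le\ R_n(\gamma)\ \le\ C\,\Lambda(c\gamma/\log^4n)+Cn^{-c}.\tag{1.1}$$

The positive constants depend only on $m$. To obtain $\Lambda(k)$, integrate out all but two arguments of $h$, or of $1_{h\le t}$ in problem (Q), and maximize $k^{-1}\sum_{i>k}\lambda_i^2$ over the resulting *sections*, where the $\lambda_i$ are their eigenvalues.

Up to logarithms, and for $\gamma$ between $C\log^4n$ and a small power of $n$, the optimal loss is thus $\gamma^{-2}$ for the three classical estimators above. It is $\gamma^{-1-1/d}$ for quantiles of interpoint distances in $\mathbb R^d$. In problem (Q), the exponent in $1/\gamma$ is optimal exactly when a Vapnik–Chervonenkis dimension is infinite.

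For $m=2$ the natural strategy is to approximate the kernel by a few products $\phi(x)\phi'(y)$, which need only running sums. For $m\ge3$ this strategy can be far from optimal. Consider the symmetrization of

$$\sum_{1\le i\le i'\le r}\phi_i(x)\phi_{i'}(y)\chi_{ii'}(z),$$

with linearly independent functions. It needs at least $r(r+1)/2$ products. Yet its sections have rank at most $2r$, so by (1.1) the loss is $O(n^{-c})$ with $Cr\log^4n$ cells. In general the leading eigenfunctions vary from section to section, and it is not evident that sections control the Hoeffding terms of order three and higher. Theorem 2 shows that they do.

Incomplete designs go back to Blom (1976). Kong and Zheng (2021) reach full efficiency with $o(n)$ kernel evaluations, but they first sort or cluster the whole sample. Inference with limited memory is surveyed by Berg, Ordentlich and Shayevitz (2024). Trade-offs are known for collision probabilities (Crouch et al., 2016), uniformity testing (Diakonikolas et al., 2019), Gaussian means (Wu, Wang and Deng, 2026) and entropy (Lyu and Huang, 2026). These results give the order of the risk or sample size in a particular problem, whereas (1.1) gives the excess over the efficiency bound for an arbitrary kernel. The lower bound closest to ours is that of Lyu and Huang. They too hide random signs in $F$, mark observations whose law does not involve the signs, and disclose the signs at the end.

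Section 2 recalls the variance of recursive designs and defines the quantities that replace it. The results are stated in Section 3 and proved in Sections 4–7.

## 2 Efficiency loss of recursive designs

Put $a=h$ in problem (S). In problem (Q) put $a^t=1_{h\le t}$ and $a=a^\theta$. A measure written in place of an argument denotes integration over that argument. Let

$$a_j(x_1,\dots,x_j)=a(x_1,\dots,x_j,F,\dots,F),\qquad \psi_F=m\Big(a_1-\int a_1dF\Big),\qquad\sigma_F^2=\|\psi_F\|^2.$$

Norms of functions are $L^2$ norms under powers of $F$. The error of an estimator is $Z_F=\theta-\hat\theta$ in (S) and $Z_F=H_F(\hat\theta)-p$ in (Q). Its *excess risk* is

$$\mathcal E_n(\hat\theta,F)=nE_FZ_F^2-\sigma_F^2.$$

For a subspace $V\subset L^2(F)$, let $Q_V$ be the projection onto $V^\perp$. When $V$ consists of the constants, $\delta_j^2=\|Q_V^{\otimes j}a_j\|^2$ is the $j$th Hoeffding variance component. Under smoothness conditions, Theorem 2 of Hössjer (1997) gives the asymptotic variance

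$$\frac1{H_F'(\theta)^2}\Big(\sigma_F^2+\frac1\gamma\sum_{j=2}^m\binom mj\delta_j^2\Big)$$

for a recursion that stores at least $\gamma$ observations.

Another recursive design cuts $N$ observations into blocks of length $b$ and uses all ordered tuples of distinct indices within each block. By Hoeffding's formula, the average $\bar U(a)$ over this design satisfies

$$N\operatorname{Var}\bar U(a)=\sigma_F^2+b\sum_{j=2}^m\binom mj^2\binom bj^{-1}\delta_j^2.\tag{2.1}$$

We shall replace the constants by the best subspace of dimension $k$. Define

$$\omega_k(a_j)=\inf_{\dim V\le k}\|Q_V^{\otimes j}a_j\|^2,\qquad\Sigma_k(F)=\sum_{j=2}^mk^{1-j}\omega_k(a_j).$$

The functions annihilated by $Q_V^{\otimes j}$ are sums of terms $\phi(x_i)f(x_{-i})$, with $\phi\in V$ and $f$ arbitrary. Thus $\omega_k$ measures approximation by functions of small *slice rank* (Tao, 2016).

For a symmetric kernel $A(x,y)$ with eigenvalues $|\lambda_1|\ge|\lambda_2|\ge\cdots$ on $L^2(F)$, let $\tau_k(A;F)=\sum_{i>k}\lambda_i^2$. This is its squared distance from the kernels of rank at most $k$. Given a class $\mathcal F$ of distributions, put

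$$\Lambda(k;a)=\sup_{F,G_3,\dots,G_m\in\mathcal F}\ \frac1k\,\tau_k\big(a(\cdot,\cdot,G_3,\dots,G_m);F\big).\tag{2.2}$$

Let $\Lambda(k)=\Lambda(k;h)$ in (S) and $\Lambda(k)=\sup_t\Lambda(k;a^t)$ in (Q). This function is non-increasing and at most $1/k$. Non-integer arguments are rounded down, and $\Lambda(0)=\infty$.

## 3 On-line estimators with limited memory

An estimator with *memory $\gamma$* has $\gamma$ cells. Each holds an observation or an integer in $\{1,\dots,n\}$, and initially they hold fixed integers. When $X_i$ arrives, the cells are updated by any measurable function of their contents, $i$, $X_i$ and fresh random numbers. The only restriction is that a stored observation must be $X_i$ or one already in memory. The estimate is a function of the final contents. The rules may depend on $n\ge2$, $h$ and $p$, and computation within a step is free. An estimator with $P$ passes reads the same sequence $P$ times.

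We assume the following.

**(A)** $\mathcal F$ is non-empty and convex. With each $F$, it contains all distributions having a bounded density with respect to $F$.

**(B)** In problem (Q), $H_F$ is continuous for all $F\in\mathcal F$.

For example, $\mathcal F$ may consist of all distributions in (S), or of all Lebesgue densities for the classical U-quantiles. Let

$$R_n(\gamma,P)=\inf_{\hat\theta}\ \sup_{F\in\mathcal F}\mathcal E_n(\hat\theta,F),$$

with the infimum over estimators with memory $\gamma$ and $P$ passes. In (Q) we take in addition the supremum of this quantity over $p$. Write $R_n(\gamma)=R_n(\gamma,1)$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $m$.

**Theorem 1** *Assume (B). For all $k\ge1$, $n$ and $p$ there is a one-pass estimator with memory $Ck\log^3n$ such that*
$$\mathcal E_n(\hat\theta,F)\le C\,\Sigma_k(F)+Cn^{-c}\quad\text{for every }F\in\mathcal F.$$

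**Theorem 2** *Assume (A). There is an integer $C$ such that, for all $F\in\mathcal F$ and all integers $k,\ell\ge1$,*
$$\Sigma_{Ck\ell}(F)\le C\,\Lambda(k;a)+C2^{-\ell}.$$

**Theorem 3** *Assume (A) and (B).*

*(a) In both problems, $R_n(\gamma,P)\ge c\,\Lambda(CP\gamma\log n)-Cn^{-1/3}$.*

*(b) Consider (Q) with $m=2$ and $p$ fixed. Let $F_0\in\mathcal F$ have quantile $t$ and $\sigma_{F_0}>0$, and let $\mathcal N$ be a total variation neighbourhood of $F_0$ in $\mathcal F$. Every estimator with memory $\gamma$ and $P$ passes satisfies*
$$\sup_{F\in\mathcal N}\mathcal E_n(\hat\theta,F)\ge c\,\Lambda(CP\gamma\log n;a^t)-Cn^{-1/3},$$
*where now $c$ and $C$ may depend on $h$, $p$, $F_0$ and $\mathcal N$.*

Taking $\ell=\lceil\log_2n\rceil$ and combining the three theorems gives the main result.

**Corollary** *Under (A) and (B), the bounds (1.1) hold in both problems. They also hold, with other powers of $\log n$, when $\Lambda(k)$ is replaced by the supremum of $\Sigma_k(F)$ over $F$ (and $p$).*

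To evaluate $\Lambda$, say that a 0–1 matrix $B$ *occurs* if, for some $t$ and $F\in\mathcal F$, the matrix $(a^t(X_i,Y_j,W_3,\dots,W_m))_{ij}$ equals $B$ with positive probability. Here all variables are independent with law $F$.

**Proposition** *(a) Consider (Q) under (A). If every 0–1 matrix occurs, then $\Lambda(k)\ge1/(32k)$. Otherwise $\Lambda(k)=O(k^{-1-\delta})$ for some $\delta>0$.*

*(b) Let $\mathcal F$ consist of all Lebesgue densities, or of all distributions on $\mathbb Z$ in the last row. Then $\Lambda(k)$ has the following order.*

| Problem | Kernel | Order of $\Lambda(k)$ |
|---|---|---|
| (Q) | $(x_1+\dots+x_m)/m$ | $k^{-2}$ |
| (Q) | slope between two points of $\mathbb R^2$ | between $k^{-2}$ and $k^{-2}\log^4k$ |
| (Q) | distance between two points of $\mathbb R^d$, $d\ge1$ | $k^{-1-1/d}$ |
| (S) | $1_{x_1=\dots=x_m}$ | $k^{2-2m}$ |

*(c) For the first kernel, $\Sigma_k(F)=O(k^{-m})$ if $F$ has a compactly supported density of bounded variation.*

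In the three quantile examples, an affine change of variables shows that $\Lambda(k;a^t)$ does not depend on $t$ (for distances, on $t>0$). So for $m=2$, Theorem 3(b) gives these rates at any fixed level, near any $F_0$ with $\sigma_{F_0}>0$.

## 4 Proof of Theorem 1

We shall construct a kernel with the same mean and first projection as $a$ but smaller higher components, and insert it in (2.1).

We may assume that $n$ is large. Put $\ell=\lceil\log n\rceil$ and $\eta=n^{-c_1}$. Since $\Sigma_k\le m/k$, we may assume $k\le1/\eta$. A quantity is *moderate* if it has a known bound $\eta^{-C}$. We choose $c_1$ last, so that all these bounds are at most $n^{1/100}$. An event is *negligible* if its probability is $O(n^{-10})$. A function is *available* if it is determined by the contents of the memory. Each step below uses fresh observations.

All stored reals come from running sums of moderate terms. They are kept to accuracy $n^{-10}$ in $O(1)$ cells each. These errors are absorbed in the bounds below. They do not accumulate, since each step is analysed conditionally on what is actually stored.

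The first lemma is a noisy bisection, similar to that of Guha and McGregor (2009). A kernel value is stored as the $m$ observations that produced it.

**Lemma 1** *Let $H=H_F$ be continuous. Let $t_0\in[-\infty,\infty)$ and $d$ be available, with $|d|\le\delta$ and $1/n\le\varepsilon\le\delta\le1$. Let $y$ be the point of $[0,1]$ nearest to $H(t_0)+d$. With $C$ cells and $C\delta\varepsilon^{-2}\ell^2$ observations one can find $t$ such that $|H(t)-y|\le2\varepsilon$ outside a negligible event.*

*Proof.* Keep an interval $(t_-,t_+)$, initially $\mathbb R$, and let $N=\lceil C\delta\varepsilon^{-2}\ell\rceil$. In each round, take the first of $N$ independent kernel values that falls in the interval, if there is one, and call it $t$. Estimate $H(t)-H(t_0)$ from $N$ further values. Replace $t_+$ by $t$ if the estimate exceeds $d$, and replace $t_-$ otherwise.

If $\Delta=|H(t)-H(t_0)-d|>\varepsilon$, the summands have variance at most $\delta+\Delta$. By Bernstein's inequality, a wrong decision then has probability at most $\exp(-cN\varepsilon^2/\delta)$. So, outside a negligible event, $H(t_-)\le y+\varepsilon$ and $H(t_+)\ge y-\varepsilon$ throughout, and a value is found whenever the interval has mass above $\varepsilon$. Each value found multiplies the mass by a factor with conditional mean at most $3/4$. After $C\ell$ rounds the mass is at most $\varepsilon$ outside a negligible event, and we return the last $t$. □

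The next lemma uses the squared-length sampling of Frieze, Kannan and Vempala (2004). Iterating it on residuals, as we do afterwards, follows Deshpande et al. (2006). Let $\operatorname{top}_k(R)$ be the sum of the $k$ largest squared singular values of a kernel $R$.

**Lemma 2** *Let $R(x,y)$, with $x\in\mathcal X$ and $y\in\mathcal X^{j-1}$, be available and moderate, and fix $0<\epsilon<1$. With $C_\epsilon k\ell$ further cells and moderately many observations, one can store points $z_1,\dots,z_r$, $r\le C_\epsilon k\ell$, and make a function $b:\mathcal X\to\mathbb R^r$ available such that $E\|b\|^2\le2$ and $\hat Bf=\sum_sb_sf(z_s)$ satisfies*
$$E\|f-\hat Bf\|^2\le(1+C/\ell)\|f\|^2-\tfrac13\langle f,Bf\rangle,\qquad f\in L^2(F).\tag{4.1}$$
*Here $B$ is a non-random operator with $0\preceq B\preceq I$. Acting on the variable $x$, it satisfies*
$$\langle R,BR\rangle\ge\operatorname{top}_k(R)-\epsilon(\|R\|^2+\eta).\tag{4.2}$$

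*Proof.* Put $Z=\|R\|^2+\eta$ and $q(y)=(\|R(\cdot,y)\|^2+\eta)/Z$. Read tuples $(x,y)$ and accept $y$ with probability proportional to $R(x,y)^2+\eta$. Outside a negligible event, moderately many trials give $s=\lceil4k/\epsilon\rceil$ independent points $y_i$ with density $q$. On failure use arbitrary observations.

Let $n_i^2$ be $\eta$ plus a sample mean of $R(X,y_i)^2$. With a moderate sample size,
$$\|R(\cdot,y_i)\|^2\le n_i^2\le2Zq(y_i)$$
outside a negligible event. Put $v_i=R(\cdot,y_i)/n_i$ and $G=\int vv^TdF$. Let $B_0$ be the operator with kernel $v(x)^T(G+I)^{-1}v(z)$, so that $0\preceq B_0\preceq I$ and
$$\langle f,B_0f\rangle=\|f\|^2-\min_c\big(\|f-c^Tv\|^2+|c|^2\big).$$
Let $\Gamma$ be the kernel of the projection onto the first $k$ right singular functions of $R$. For $f=R(\cdot,y)$ take $c_i(y)=n_i\Gamma(y,y_i)/(sq(y_i))$. Then $c(y)^Tv$ is unbiased for the best rank-$k$ approximation of $R$, with integrated variance at most $kZ/s$. The mean of $\|c\|^2$ over the successful outcomes is at most $2kZ/s$. Hence (4.2) holds for $B=E(B_01_\Omega)$, for any event $\Omega$ with negligible complement.

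Next put $w=C_1\ell(1+|v|^2)$, and let $N$ be a moderate integer bound for $w$. Read $N$ observations, keeping $z$ with probability $w(z)/N$ and weight $1/w(z)$. Stop keeping points once $\lceil12C_1\ell s\rceil$ are stored. Since $\|v_i\|\le1$, reaching this limit is negligible. Call the weighted measure $\tilde F$, and put $\tilde G=\int vv^Td\tilde F$.

The matrix Bernstein inequality (Tropp, 2012) shows that a sum of independent positive semidefinite $s\times s$ matrices of norm at most $\varrho$, with total mean $\preceq I$, is within $1/2$ of its mean except with probability $2se^{-c/\varrho}$. Apply it after conjugating by $(G+I)^{-1/2}$, with $\varrho=1/(C_1\ell)$. For large $C_1$, outside a negligible event,
$$\tfrac12(G+I)\preceq\tilde G+I\preceq\tfrac32(G+I).$$
Let $\Omega$ be the event that all steps so far succeed. Let $B_1$ have kernel $\beta(x,z)=\frac12v(x)^T(\tilde G+I)^{-1}v(z)$. On $\Omega$ we have $B_0/3\preceq B_1\preceq B_0$ and $\|\beta(\cdot,z)\|^2\le|v(z)|^2\le w(z)/\ell$.

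Draw a second measure $\tilde F'$ like $\tilde F$, with atoms $z_s$, and define $\hat Bf=\int\beta(\cdot,z)f(z)\,d\tilde F'(z)$. Then $\hat Bf=\varkappa B_1f+\mathcal M$. Here $\varkappa$ is the fraction of the $N$ steps taken before stopping, and $\mathcal M$ is a sum of martingale differences. Conditionally on the earlier steps,
$$E\|\mathcal M\|^2\le\int\frac{\|\beta(\cdot,z)\|^2f(z)^2}{w(z)}\,dF(z),\qquad E\|b\|^2\le\int\frac{\|\beta(\cdot,z)\|^2}{w(z)}\,dF(z).$$
On $\Omega$ these are at most $\|f\|^2/\ell$ and $1$, the event $\varkappa\ne1$ is negligible, and $\|f-B_1f\|^2\le\|f\|^2-\langle f,B_1f\rangle$. Off $\Omega$, $\beta$ is still moderate, so the same decomposition bounds the conditional moments by moderate multiples of $\|f\|^2$ and $1$. This proves (4.1) and the bound on $b$. □

For operators $D_1,\dots,D_m$ and $J\subset\{1,\dots,m\}$, write $D_J=\bigotimes_{i\in J}D_i$.

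**Lemma 3** *Let $a$ be available. With $Ck\ell^3$ cells and moderately many observations, one can make signed measures $\pi^i_x$ available, for $1\le i\le m$ and $x\in\mathcal X$. They are supported on stored points and have moderate total variation. The operators $\bar D_if(x)=f(x)-\int f\,d\pi_x^i$ satisfy*
$$E\sum_{|J|\ge2}k^{1-|J|}\|\bar D_Ja_{|J|}\|^2\le C\Sigma_k(F)+C\eta.$$

*Proof.* Let $c_i(x)$ be the vector of masses of $\pi_x^i$. We also maintain an available set $E_i$ on which $c_i=0$, and put $D_i=1_{E_i^c}\bar D_i$. Initially $D_i=\bar D_i=I$. We perform $C_2\ell$ rounds, with a small constant $\epsilon$ and moderate numbers $M$ and $N$ to be chosen.

In a round, choose $(J,i)$ uniformly subject to $i\in J$ and $|J|\ge2$. Let $k'=\lceil k/\epsilon\rceil$. For each $i'\notin J$, use fresh observations to form
$$\hat F_{i'}=\frac1{k'}\sum_{s\le k'}(\delta_{Y_s}-\pi^{i'}_{Y_s})+\frac1N\sum_{s\le N}\pi^{i'}_{Y'_s}.$$
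These measures are independent with mean $F$, and the second sum needs one counter per stored point. Integrate the arguments of $a$ outside $J$ against them, apply $D_J$, and call the result $R$.

Apply Lemma 2 to $R$, with the $i$th argument as $x$, and replace $D_i$ by $1_{E_i^c}(I-\hat B)D_i$. This operator has the required form. Off $E_i$, its vector of masses consists of $(I-\hat B)c_i$ and the functions $b_s1_{E_i^c}(z_s)$. Finally, add to $E_i$ all $x$ at which this vector is longer than $M$, and set the vector to zero there. In total $r\le Ck\ell^2$ points and $Cr\ell$ counters are stored.

*The sets $E_i$.* Put $N_i=\ell+\|c_i\|^2+M^2F(E_i)$. Enlarging $E_i$ as above does not increase $N_i$. A round changes only one $N_i$, and multiplies its conditional mean by at most $1+C/\ell$. Hence $E\prod_iN_i\le C\ell^m$ at all times.

The total variation of $\delta_x-\pi^i_x$ has squared $L^2$ norm at most $4rN_i$. Since $|a|\le1$, exchanging $D_i$ and $\bar D_i$ in a tensor product applied to $a_j$ causes a mean squared change of at most
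$$E\Big[F(E_i)\prod_{i'\ne i}4rN_{i'}\Big]\le C(r\ell)^m/M^2\le\eta,\tag{4.3}$$
for a moderate $M$.

*The error in $R$.* Put $R_J=D_Ja_{|J|}$ and $\mathcal V=E\sum_{|J|\ge2}k^{1-|J|}\|R_J\|^2$. Expand $R-R_J$ in the centred sums that make up the measures $\hat F_{i'}-F$. The terms are orthogonal. Those containing a sum of length $N$ contribute at most $\eta$, for a moderate $N$. The others contribute at most
$$\sum_{J'\supsetneq J}(\epsilon/k)^{|J'\setminus J|}\,\|(D_J\otimes\bar D_{J'\setminus J})a_{|J'|}\|^2.$$
By (4.3), for each choice of $J$,
$$k^{1-|J|}E\|R-R_J\|^2\le C\epsilon\mathcal V+C\eta.\tag{4.4}$$

*The gain.* Let $j=|J|$. Fix $V$ of dimension at most $k$ such that $e_j=Q_V^{\otimes j}a_j$ has $\|e_j\|^2\le\omega_k(a_j)+\eta$. Using an everywhere defined basis of $V$, the difference $a_j-e_j$ is pointwise a sum of terms $\phi(x_i)f(x_{-i})$ with $\phi\in V$. By (4.1), $E\|D_Je_j\|^2\le C\|e_j\|^2$ at all times.

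Let $\Pi_i$ project the $i$th argument onto $D_iV$. Then $\prod_{i\in J}(I-\Pi_i)$ annihilates $R_J-D_Je_j$. Write $\operatorname{top}^{(i)}_k$ when the $i$th argument is set against the others. It follows that
$$\sum_{i\in J}\operatorname{top}_k^{(i)}(R_J)\ge\sum_{i\in J}\|\Pi_iR_J\|^2\ge\|R_J\|^2-\|D_Je_j\|^2.\tag{4.5}$$
Both $\operatorname{top}_k^{(i)}$ and $\langle\cdot,B\cdot\rangle$ are squares of seminorms bounded by the norm. So (4.2) gives
$$\langle R_J,BR_J\rangle\ge\tfrac14\operatorname{top}_k^{(i)}(R_J)-\epsilon\|R_J\|^2-3\|R-R_J\|^2-\eta.$$
Apply (4.1) to all the residuals, average over $(J,i)$, and use (4.4) and (4.5). One round replaces $\mathcal V$ by at most
$$(1-c_2+C\epsilon+C/\ell)\,\mathcal V+C\Sigma_k(F)+C\eta.$$
The constants inside the parentheses do not depend on $\epsilon$ or $C_2$. Choose $\epsilon$ small and then $C_2$ large. Since initially $\mathcal V\le2^m$, we end with $\mathcal V\le C\Sigma_k(F)+C\eta$, and (4.3) completes the proof. □

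*Proof of Theorem 1.* Consider (S) first. After Lemma 3, put $G_i=\int\pi^i_x\,dF(x)$ and $\xi^i_x=\delta_x-\pi_x^i+G_i$, and define
$$a^*(x_1,\dots,x_m)=a(\xi^1_{x_1},\dots,\xi^m_{x_m})+\sum_{i=1}^m\int a_1\,d(\pi^i_{x_i}-G_i).$$
Each $\xi^i_X$ has mean $F$. Therefore $a^*$ has mean $\theta$, and its conditional mean given any one argument is $a_1$. For $|J|\ge2$, its Hoeffding component in the arguments $J$ is the completely centred version of $\bar D_Ja_{|J|}$. Apply (2.1) to the symmetrization of $a^*$, with $b=mk$, and use Lemma 3:
$$NE(\bar U(a^*)-\theta)^2\le\sigma_F^2+C\Sigma_k(F)+C\eta.$$

The unknowns in $a^*$ are the $G_i$ and the values of $a_1$ at the stored points. Estimate them by sample means from $Cn^{4/5}$ observations, and call the resulting kernel $\tilde a$. Outside a negligible event the errors are at most $n^{-1/3}$, in total variation and uniformly, respectively. Then $|\tilde a-a^*|\le n^{-1/4}$. The mean of $\tilde a$ is
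$$a(F+\hat G_1-G_1,\dots,F+\hat G_m-G_m)-\sum_i\int\hat a_1\,d(\hat G_i-G_i)=\theta+O(n^{-2/3}).$$
Hence $NE\bar U(\tilde a-a^*)^2\le Cn^{-1/3}$ on that event. Compute $\bar U(\tilde a)$ from the remaining complete blocks and truncate it to $[0,1]$. This estimator has the asserted risk.

For (Q), use Lemma 1 with starting point $-\infty$, $d=p$, $\delta=1$ and $\varepsilon=n^{-2/5}$. It gives $t_0$ with $|H_F(t_0)-p|\le2n^{-2/5}$. Estimate $H_F(t_0)$ by the method above, with kernel $a^{t_0}$, and call the result $\hat H$.

Reserve the last $Cn^{4/5}\ell^2$ observations for a second use of Lemma 1. This time start from $t_0$, take $\delta=2n^{-2/5}$ and $\varepsilon=n^{-3/5}$, and let $d$ be $p-\hat H$ truncated to $[-\delta,\delta]$. Outside a negligible event the output satisfies
$$|H_F(\hat\theta)-p|\le|\hat H-H_F(t_0)|+2n^{-3/5}.$$
Finally, $\int|a^{t_0}-a^\theta|\,dF^m\le2n^{-2/5}$. So using $t_0$ in place of $\theta$ changes $\sigma_F^2$ and $\Sigma_k(F)$ by $O(n^{-1/5})$, and the theorem follows. □

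## 5 Proof of Theorem 2

Theorem 2 is a stable form of a classical algebraic fact: the gradient of a polynomial is constant along the null space of its Hessian at a generic point (cf. Griffiths and Harris, 1979). The proof borrows from quantum information theory. Lemma 4 is a version of the operator inequality of Lin, Kim and Hsieh (2023). Removing arguments one at a time is suggested by assisted entanglement (Smolin, Verstraete and Winter, 2005) and by pendant pairs of symmetric submodular functions (Queyranne, 1998).

In the two lemmas, $F$ has finite support. Let $T$ be a function of several arguments and $S$ a set of these arguments. View $T$ as the kernel of an operator from the other arguments to those in $S$, and put $\rho_S(T)=TT^*$. We use three elementary facts.

- The operators $\rho_S$ and $\rho_{S^c}$ have the same non-zero eigenvalues, with sum $\|T\|^2$.
- The partial trace $\operatorname{tr}_0\rho_{0i}$ equals $\rho_i$.
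- An orthogonal projection acting on arguments outside $S$ can only decrease $\rho_S$.

Call $T\neq0$ *$K$-flat* in argument $i$ if $\rho_i(T)\preceq\|T\|^2I/K$.

**Lemma 4** *Let $\Pi$ and $\Pi'$ be orthogonal projections acting on the arguments $\{0,1\}$ and $\{0,2\}$. If $\operatorname{tr}_0\Pi\preceq\delta I$ and $\operatorname{tr}_0\Pi'\preceq\delta I$, then $\|\Pi'\Pi\|\le\delta$.*

*Proof.* Take orthonormal bases $(A_\alpha)$ and $(B_\beta)$ of the two ranges, viewed as operators from argument $0$ to arguments $1$ and $2$. The hypotheses say that $\sum A_\alpha A_\alpha^*\preceq\delta I$ and $\sum B_\beta B_\beta^*\preceq\delta I$. In the space of three arguments, unit vectors in the two ranges have the forms $\sum A_\alpha\otimes y_\alpha$ and $\sum B_\beta\otimes x_\beta$, with $\sum\|y_\alpha\|^2=\sum\|x_\beta\|^2=1$. Their inner product is $\sum_{\alpha,\beta}\langle A_\alpha^*x_\beta,B_\beta^*y_\alpha\rangle$, which is at most $\delta$ by the Cauchy–Schwarz inequality. □

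**Lemma 5** *Let $3\le j\le m$, let $r$ be an integer and let $1\le K\le r$. Let $T=(Q_0\otimes\dots\otimes Q_{j-1})f$, where the $Q_i$ are orthogonal projections of corank at most $r$. Suppose that $T$ is $K$-flat in the arguments $1,\dots,j-1$. Then there are a signed measure $\nu$ of total variation one and orthogonal projections $Q'_i$ of corank at most $2r$ such that*
$$T'=(Q_1'\otimes\dots\otimes Q'_{j-1})f(\nu,\cdot)$$
*is $cK$-flat in all its arguments except at most one, and $\|T'\|^2\ge c\|T\|^2/r$.*

*Proof.* Assume $\|T\|=1$, and let $\delta$ be a small constant. Fix two distinct arguments $i,i'\ge1$.

Let $\Pi$ be the spectral projection of $\rho_{0i}(T)$ for eigenvalues above $1/(\delta K)$. Since $\Pi\preceq\delta K\rho_{0i}(T)$, we have $\operatorname{tr}_0\Pi\preceq\delta I$. The function $U=(I-\Pi)T$ has $\rho_{0i}(U)=(I-\Pi)\rho_{0i}(T)$, so
$$\|U\|\le1,\qquad\rho_i(U)\preceq I/K,\qquad\rho_{0i}(U)\preceq I/(\delta K).\tag{5.1}$$
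Also $\rho_{i'}(\Pi T)\preceq I/K$. Repeat the construction with $\Pi T$ and $i'$, obtaining $\Pi'$ and $U'=(I-\Pi')\Pi T$. Then $U'$ satisfies (5.1) for $i'$, and Lemma 4 gives
$$\|T-U-U'\|=\|\Pi'\Pi T\|\le\delta.\tag{5.2}$$

Choose a probability density $q>0$ such that $\|U(y,\cdot)\|^2\le Cq(y)$ for all the functions $U$ and $U'$ arising from the various pairs. Let $y_1,\dots,y_r$ be independent with law $q\,dF$, let $\varepsilon_s$ be independent fair signs, and put
$$\mu=r^{-1/2}\sum_{s\le r}\varepsilon_sq(y_s)^{-1/2}\delta_{y_s}.$$
Write $T_\mu=T(\mu,\cdot)$. Every function $W$ satisfies $E\|W_\mu\|^2=\|W\|^2$.

View $Y_s=q(y_s)^{-1/2}U(y_s,\cdot)$ as an operator with values in argument $i$. Then $EY_sY_s^*=\rho_i(U)$, and $EY_s^*Y_s$ has the non-zero eigenvalues of $\rho_{0i}(U)$. Expand the fourth moment of $U_\mu=r^{-1/2}\sum\varepsilon_sY_s$, and bound the crossing term by $|\operatorname{tr}(Y_1Y_2^*)^2|\le\operatorname{tr}(Y_1^*Y_1Y_2^*Y_2)$. This gives
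$$E\operatorname{tr}\rho_i(U_\mu)^2\le\operatorname{tr}\rho_i(U)^2+2\operatorname{tr}\rho_{0i}(U)^2+C/r\le C/(\delta K).$$

For each $i\ge1$, let $\Pi_i$ be the spectral projection of $\rho_i(T_\mu)$ for eigenvalues above $\|T_\mu\|^2/(\delta^3K)$. Its rank is at most $\delta^3K$. Hence
$$E\|\Pi_iU_\mu\|^2\le E\big(\delta^3K\operatorname{tr}\rho_i(U_\mu)^2\big)^{1/2}\le C\delta.$$
The same holds for $\Pi_{i'}U'_\mu$. The $\Pi_i$ commute, so (5.2) gives $E\|\Pi_i\Pi_{i'}T_\mu\|^2\le C\delta$ for all $i\ne i'$.

Put $T^{(i)}=\prod_{i'\ne i}(I-\Pi_{i'})T_\mu$. Since the projections commute,
$$\|T_\mu\|^2\le\sum_i\|T^{(i)}\|^2+\sum_{i<i'}\|\Pi_i\Pi_{i'}T_\mu\|^2.$$
For small $\delta$ it follows that $E\sum_i\|T^{(i)}\|^2\ge1/2$.

Let $\Gamma$ be the kernel of $I-Q_0$, and put $\tilde\mu=\mu-\Gamma(\cdot,\mu)F$. Then $T_\mu=(Q_1\otimes\dots\otimes Q_{j-1})f(\tilde\mu,\cdot)$. Writing $|\cdot|$ for total variation, we have $E|\mu|^2\le r$ and $E\|\Gamma(\cdot,\mu)\|^2\le r$, so $E|\tilde\mu|^2\le4r$. Comparing expectations, we find an outcome and an index $i$ with
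$$\|T^{(i)}\|^2\ge\frac1{6j}\Big(1+\|T_\mu\|^2+\frac{|\tilde\mu|^2}{4r}\Big).$$
Take $\nu=\tilde\mu/|\tilde\mu|$, $Q'_i=Q_i$, and $Q'_{i'}=Q_{i'}-\Pi_{i'}$ for $i'\ne i$. These are projections, because the range of $\Pi_{i'}$ lies in that of $Q_{i'}$. Then $T'=T^{(i)}/|\tilde\mu|$ has the required norm. It is $cK$-flat in each $i'\ne i$, since $\rho_{i'}(T^{(i)})\preceq\|T_\mu\|^2I/(\delta^3K)$. □

*Proof of Theorem 2.* Fix $j$. Let $f$ be the conditional expectation of $a_j$ on the $j$th power of a finite partition of $\mathcal X$. Such functions approximate $a_j$ in $L^2$, and $\omega_r^{1/2}$ is Lipschitz. So it suffices to bound $\omega_r(f)$, regarding the cells of positive measure as points.

Let $A$ be a section of $f$ by signed measures of total variation one. Split each measure into its positive and negative parts. By (A), $A$ is the cell average of a combination of at most $2^m$ sections as in (2.2), with coefficients of absolute sum one. Therefore
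$$\tau_{2^mk}(A;F)\le k\Lambda(k;a).\tag{5.3}$$

Let $K=C_3k$ with $C_3$ a large integer, and let $r=2K\ell$. Put $V_0=\{0\}$ and $T_s=Q_{V_s}^{\otimes j}f$. Obtain $V_{s+1}$ by adding to $V_s$ the eigenfunctions of $\rho_1(T_s)$ with eigenvalue above $\|T_s\|^2/(2K)$. Then $\dim V_s\le r$ for $s\le\ell$.

If $\|T_{s+1}\|^2\le\|T_s\|^2/2$ for all $s<\ell$, then $\omega_r(f)\le2^{-\ell}$. Otherwise some $T=T_{s+1}$ is $K$-flat, by symmetry in every argument. Apply Lemma 5 a total of $j-2$ times, each time removing the exceptional argument. We obtain a section $A$ of $f$ and a function $T'=(Q\otimes Q')A$ which is $cK$-flat and has $\|T'\|^2\ge cr^{2-j}\|T\|^2$.

For large $C_3$, the first $2^mk$ singular values of $T'$ account for at most half of $\|T'\|^2$. Hence $\tau_{2^mk}(A;F)\ge\|T'\|^2/2$, and (5.3) gives
$$\omega_r(f)\le\|T\|^2\le Cr^{j-2}k\Lambda(k;a).$$
Multiply by $r^{1-j}$ and sum over $j$. □

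## 6 Proof of Theorem 3

We use two published results.

*Restricted invertibility* (Spielman and Srivastava, 2012). For $0<\epsilon<1$, a matrix $L$ with $N$ columns has $\lfloor\epsilon^2\|L\|_{HS}^2/\|L\|_{op}^2\rfloor$ columns whose Gram matrix is $\succeq(1-\epsilon)^2\|L\|_{HS}^2I/N$.

*Small balls* (Rudelson and Vershynin, 2013). Let $u$ be a vector of independent fair signs, and let $O$ be a matrix with $l$ orthonormal rows. For an absolute constant $c_0>0$ and every $y$,
$$\Pr(|Ou-y|^2\le l/4)\le2e^{-c_0l}.\tag{6.1}$$

Since $\mathcal E_n\ge-m^2$, we may assume that $n$ is large. Put $s_0=n^{-1/3}$, and let $\varphi(s)=s_0^{-1}\cos^2(\pi s/(2s_0))$ on $[-s_0,s_0]$. The first lemma is the van Trees argument (Gill and Levit, 1995) with its remainder retained.

**Lemma 6** *Let $F\in\mathcal F$. In (Q), let $|H_F(t)-p|\le s_0$ and use the kernel $a^t$. Put $\psi=m(a_1-\int a_1dF)$ and $dF^s=(1+s\psi)dF$. If $\mathcal E:=\sup_{|s|\le s_0}\mathcal E_n(\hat\theta,F^s)\le1$, then*
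$$\mathcal E\ge\frac12\int n\operatorname{Var}_{F^s}\Big(Z_{F^s}+\frac1n\sum_i\psi(X_i)\Big)\varphi(s)\,ds-Cn^{-1/3}.$$

*Proof.* Give $s$ the density $\varphi$, and put $Z=Z_{F^s}$ and $\sigma^2=\|\psi\|^2$. Differentiating with $\hat\theta$ fixed gives $\partial_sZ=\sigma^2+O(s_0+|Z|)$. In (Q) this uses $\int|a^{t'}-a^t|\,dF^m=|H_F(t')-H_F(t)|$. Similarly $\sigma^2_{F^s}=\sigma^2+O(s_0)$. Also $E|Z|\le Cn^{-1/2}$ by hypothesis.

The score
$$Y=\sum_i\frac{\psi(X_i)}{1+s\psi(X_i)}+\frac{\varphi'(s)}{\varphi(s)}$$
has $EY^2=n(\sigma^2+O(s_0))+\pi^2/s_0^2$. Integration by parts gives $E(ZY)=-E\partial_sZ$. Thus
$$nE(Z+Y/n)^2=nEZ^2-\sigma^2+O(n^{-1/3})\le\mathcal E+Cn^{-1/3}.$$
Bound the left side below by the mean conditional variance given $s$, and use $\psi/(1+s\psi)=\psi+O(s_0)$. □

**Lemma 7** *Let $z$ be a bounded measurable map from $\mathcal X$ to a separable Hilbert space. Suppose that the eigenvalues $s_i$ of $\int z\otimes z\,dF$ satisfy $\sum_i\min(s_i,\tau)\ge8r\tau>0$, where $r$ is an integer. Then there are sets $E_0,\dots,E_r$ of positive measure such that*
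$$\Big\|\sum_{i=1}^rc_i(z_i-z_i')\Big\|^2\ge r\tau|c|^2\qquad(c\in\mathbb R^r),$$
*whenever $z_i$ and $z_i'$ lie in the closed convex hulls of $z(E_i)$ and $z(E_0)$, respectively.*

*Proof.* After applying a linear contraction, we may assume that the eigenvalues are $\min(s_i,\tau)$. Apply restricted invertibility with $\epsilon=0.6$ to a large i.i.d. sample of values of $z$. By the law of large numbers, we obtain points $z_0,\dots,z_r$ of the support with Gram matrix $\succeq1.2r\tau I$. Thus $\|\sum c_i(z_i-z_0)\|^2\ge1.2r\tau|c|^2$. Let the $E_i$ be the inverse images of sufficiently small balls around these points. □

The next lemma is the only one that uses the memory bound. Its rectangle argument is patterned on proofs for the gap Hamming problem (Sherstov, 2012).

**Lemma 8** *Let $\mu_0,\dots,\mu_r$ be distributions and $\bar\mu=(2r)^{-1}\sum_{i=1}^r(\mu_i+\mu_0)$. Let $v:\mathcal X\to\mathbb R^{8r}$ satisfy, almost surely for independent $x_i^+\sim\mu_i$ and $x_i^-\sim\mu_0$,*
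$$\Big|\sum_{i=1}^rc_i\big(v(x_i^+)-v(x_i^-)\big)\Big|^2\ge\kappa|c|^2\qquad(c\in\mathbb R^r).\tag{6.2}$$
*Let $\mathcal U$ contain a fraction at least $(n+1)^{-M}$ of $\{-1,1\}^{8r}$, and let $0<\beta\le1/2$ and $\epsilon=\min(1,c_0/(32M))$. For $u\in\mathcal U$ and $1\le\alpha\le M$, suppose that distributions $F_{u\alpha}$ and bounded functions $\psi_{u\alpha}$ satisfy*

*(i) $\beta\bar\mu\le F_{u\alpha}\le\bar F_\alpha$, for measures $\bar F_\alpha$ of mass at most $1+\epsilon\beta$;*

*(ii) $\sum_\alpha w_\alpha\psi_{u\alpha}(x)=\langle u,v(x)\rangle+f(x)+c_u$, where $w$ and $f$ do not depend on $u$.*

*Let $\hat\theta_\alpha$ be estimators with memory $\gamma$ and $P$ passes, and suppose that $C_MP\gamma\log n\le r\le\beta n/2$. Then for any square integrable $\Phi_{u\alpha}(\hat\theta_\alpha)$,*
$$\frac1{|\mathcal U|}\sum_{u,\alpha}n\operatorname{Var}_{F_{u\alpha}}\Big(\Phi_{u\alpha}(\hat\theta_\alpha)+\frac1n\sum_i\psi_{u\alpha}(X_i)\Big)\ge\frac{c\beta\kappa}{|w|^2}.$$

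*Proof.* Let $u$ be uniform on $\mathcal U$. Generate the sample as follows. Mark each time with probability $\beta$. At a marked time, draw a uniform label $i\in\{1,\dots,r\}$, candidates $x^+\sim\mu_i$ and $x^-\sim\mu_0$, and a fair sign that selects one candidate. At an unmarked time, draw from $(F_{u\alpha}-\beta\bar\mu)/(1-\beta)$.

Cut the times into blocks of length $b=\lceil r/\beta\rceil$. In each complete block, call the sign at the first appearance of each label *free*. Let $\mathcal D$ consist of the marks, labels, candidates, non-free signs and the estimators' random numbers. It is independent of $u$. Use the same $u$ and $\mathcal D$ for all $\alpha$, and generate everything else independently.

*Conditioning on the memory.* Fix $\alpha$, $u$, $\mathcal D$ and the unmarked observations. A cell is then described by an integer, or by a time index and a sign. The *record* of a block lists these descriptions on entering and leaving the block in each pass. There are at most $e^S$ records, where $S=2P\gamma\log(3n)$.

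Suppose a block has $l$ free signs. Given a record, let $\mathcal R\subset\{-1,1\}^l$ be the set of sign vectors that lead from the recorded entry to the recorded exit in every pass. This set depends only on the record, $\mathcal D$ and at most $b+P\gamma$ unmarked observations: those in the block and those named on entry.

By induction over time, a run produces given mutually consistent records exactly when the signs of every block lie in its set $\mathcal R$. Given all records, the sign vectors $\xi$ of the blocks are therefore independent and uniform on these sets, and $\hat\theta_\alpha$ is fixed. Hence the left side of the assertion is at least
$$\frac1n\sum_{\text{blocks}}E\sum_\alpha\zeta_\alpha^T\operatorname{Cov}_{\mathcal R_\alpha}(\xi)\,\zeta_\alpha,\tag{6.3}$$
where $\zeta_\alpha$ has entries $(\psi_{u\alpha}(x^+)-\psi_{u\alpha}(x^-))/2$ at the free signs.

*One block.* We have $l\le r$ and $El\ge(1-1/e)r$, so $\Pr(l\ge r/2)\ge1/4$. Call a record *large* if $|\mathcal R|\ge2^le^{-S}/(16M)$. Since $\xi$ lies in the set of the realized record, a union bound shows that all $M$ realized records are large except with probability $1/16$.

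For a large record, let $l_0$ be the number of eigenvalues of $\operatorname{Cov}_{\mathcal R}(\xi)$ below $1/8$. Project onto their eigenvectors. By Markov's inequality, half of $\mathcal R$ is mapped into a ball of squared radius $l_0/4$, so (6.1) gives $l_0\le C_MS$.

Thus, when $l\ge r/2$, any $M$ large records determine an orthogonal projection $\Pi$ of rank $l'\ge r/4$ with $\operatorname{Cov}_{\mathcal R_\alpha}(\xi)\succeq\Pi/8$ for all $\alpha$. By (ii),
$$|w|^2\sum_\alpha|\Pi\zeta_\alpha|^2\ge\tfrac14|\Pi(Lu+y)|^2,$$
where $L$ has rows $v(x^+)-v(x^-)$, and $L$ and $y$ are determined by $\mathcal D$. By (6.2), $LL^T\succeq\kappa I$. The singular value decomposition of $\Pi L$ now gives $|\Pi(Lu+y)|^2\ge\kappa|Ou-y'|^2$, for a matrix $O$ with $l'$ orthonormal rows.

Fix $\mathcal D$ and $M$ records. Then $O$ and $y'$ depend on $u$ only through at most $M(b+P\gamma)$ unmarked observations. By (i), the law of each is dominated by a measure that is free of $u$ and has mass at most $1+2\epsilon\beta$. Apply (6.1) under these dominating measures and sum over the records. The probability that $l\ge r/2$ and some choice of large records has $|Ou-y'|^2\le r/16$ is at most
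$$e^{MS}(n+1)^M(1+2\epsilon\beta)^{M(b+P\gamma)}\cdot2e^{-c_0r/4}\le2e^{3MS-c_0r/8}\le\tfrac1{16}.$$
So with probability at least $1/8$, the inner sum in (6.3) is at least $c\kappa r/|w|^2$. There are at least $\beta n/(4r)$ complete blocks, which proves the lemma. □

*Proof of Theorem 3.* In each part, $M$ and $\beta$ will be constants. Put $r=\lceil C_MP\gamma\log n\rceil$, $q=8r$ and $k=64r$. If $r>\beta n/2$, then $\Lambda(k)\le C/n$ and Lemma 6 already gives the result. We may also assume that the maximal excess risks in question are at most one, and that the relevant value of $\Lambda$ is positive.

Choose $F$ and a section $A=a(\cdot,\cdot,G_3,\dots,G_m)$ such that $\tau=\tau_k(A;F)/k$ is at least half that value. In (Q), $a$ stands for the corresponding $a^t$. We have $\sum_i\min(\lambda_i^2,\tau)\ge k\tau$: use the first $k$ terms if $\lambda_k^2\ge\tau$, and the others if not.

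Apply Lemma 7, with $q$ in place of $r$, to the map $y\mapsto A(\cdot,y)\in L^2(F)$. Let $\nu_0,\dots,\nu_q$ be the conditional laws of $F$ on the resulting sets, and put
$$v_i(x)=A(x,\nu_i-\nu_0)/q.$$
Then $\int vv^TdF\succeq(\tau/q)I$. A second application of Lemma 7, to $v$, gives $\mu_0,\dots,\mu_r\in\mathcal F$ satisfying (6.2) with $\kappa=\tau/8$. Define
$$\nu^u=\frac1q\sum_{i=1}^q\Big(\frac{1+u_i}2\nu_i+\frac{1-u_i}2\nu_0\Big).$$
All $\nu^u$ are dominated by one measure of mass two, and $A(x,\nu^u)-\frac12\langle u,v(x)\rangle$ does not depend on $u$.

*(a)* For $\alpha$ in the simplex of $\mathbb R^m$, put
$$F_{u\alpha}=\alpha_1\bar\mu+\alpha_2\nu^u+\alpha_3G_3+\dots+\alpha_mG_m.$$
The function $a(x,F_{u\alpha},\dots,F_{u\alpha})$ is a homogeneous polynomial of degree $m-1$ in $\alpha$. Its coefficient of $\alpha_2\cdots\alpha_m$ is $(m-1)!\,A(x,\nu^u)$.

Such polynomials form a space of dimension $M=\binom{2m-2}{m-1}$, and they are determined by their values on the part of the simplex where $\alpha_1>1/2$ and $\alpha_2<\epsilon/8$. So the coefficient is a linear combination of the values at $M$ such points, with points and weights depending only on $m$. This gives (ii) for the functions $\psi_{u\alpha}$ of Lemma 6, with $|w|\le C$. For large $n$ and each $|s|\le s_0$, the tilted distributions $F^s_{u\alpha}$ satisfy (i) with $\beta=1/4$.

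In (S), let $\mathcal U$ be the whole cube. In (Q), round the $M$ numbers $H_{F_{u\alpha}}(t)$ to $\{1/n,\dots,1-1/n\}$, and let $\mathcal U$ be a largest set on which the rounded values $p_\alpha$ are constant. Let $\hat\theta_\alpha$ be nearly minimax, at level $p_\alpha$ in (Q). Apply Lemma 6 to each $F_{u\alpha}$, average over $u$ and $\alpha$, and use Lemma 8 for each $s$. This yields $R_n(\gamma,P)\ge c\tau-Cn^{-1/3}$.

*(b)* Take $M=1$ and $dF_0^y=(1+y\psi_{F_0})dF_0$. The derivative of $H_{F_0^y}(t)$ at $y=0$ is $\sigma_{F_0}^2>0$. Put
$$F_{u,y}=(1-4\beta)F_0^y+(4-\epsilon/2)\beta\bar\mu+(\epsilon\beta/2)\nu^u.$$
Choose $y_0$ and then $\beta$ small, independently of $n$, $r$ and $u$. For $|y|\le y_0$ these distributions and their tilts lie in $\mathcal N$, and $H_{F_{u,y}}(t)-p$ changes sign on this interval.

Round a zero $y(u)$ to a uniform grid of $n+1$ points in $[-y_0,y_0]$. Let $\mathcal U$ be a largest set on which the rounded value $y$ is constant. On $\mathcal U$ we have $|H_{F_{u,y}}(t)-p|\le C/n$. The tilts satisfy (i), and (ii) holds with $w=2/(\epsilon\beta)$. Lemmas 6 and 8 apply as before. □

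## 7 Proof of the Proposition

In this section, constants may depend on the example.

Suppose that an $N\times N$ matrix $B$ occurs. For any $\varepsilon>0$, the event in question has conditional probability above $1-\varepsilon$ on some product of sets. Let $\mu_i$, $\nu_j$ and $G_3,\dots,G_m$ be the conditional laws on these sets. The corresponding section satisfies $|A(\mu_i,\nu_j)-B_{ij}|\le\varepsilon$. Take the average of all $\mu_i$ and $\nu_j$ as $F$ in (2.2). Jensen's inequality and $\varepsilon\to0$ give
$$\Lambda(k)\ge\frac1{4kN^2}\sum_{i>k}s_i(B)^2,\tag{7.1}$$
where the $s_i(B)$ are the singular values.

We also use the packing lemma (Haussler, 1995; Matoušek, 1999). It says that a family of sets with $O(N^d)$ traces on every $N$ points can be covered by $l$ balls of radius $O(l^{-1/d})$ in $L^1(F)$. If these sets are the rows of a 0–1 kernel, replacing each row by a centre gives $\tau_l=O(l^{-1/d})$.

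*(a)* If every matrix occurs, apply (7.1) to the 0–1 version of a Hadamard matrix of order $N\ge4k$. All but one of its singular values are at least $\sqrt N/2$, which gives the bound.

Otherwise, for some $d$, the matrix listing all 0–1 rows of length $d$ does not occur. Fix $t,F,G_3,\dots,G_m$. For almost every $w\sim G_3\times\dots\times G_m$, almost every sample matrix of $a^t(\cdot,\cdot,w)$ has Vapnik–Chervonenkis dimension below $d$. Apply Sauer's lemma and the packing lemma to growing samples. This gives $\tau_l(a^t(\cdot,\cdot,w);F)\le Cl^{-1/d}$. The section is within squared distance $1/l$ of an average of $l$ such kernels. So its $\tau_{l^2}$ is at most $Cl^{-1/d}$, and $\delta=1/(2d)$ will do.

*(b)* For means and slopes, every triangular matrix $(1_{i\le j})$ occurs. Its inverse has norm at most two, so (7.1) with $N=2k$ gives $\Lambda(k)\ge ck^{-2}$.

For means, a section $A(x,y)$ is non-increasing in $x$. Hence $\|A(x,\cdot)-A(x',\cdot)\|^2\le|A(x,F)-A(x',F)|$. Grouping the rows by the value of $A(x,F)$ gives $\tau_k\le1/k$.

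For slopes, $a^t$ indicates that two points are discordant in the coordinates $(x,y-tx)$. Cut each coordinate into $k$ equiprobable intervals, which changes the kernel with probability at most $2/k$. By considering the first differing binary digit, $1_{i<i'}$ is an inner product of 0–1 vectors with $O(\log k)$ ones each. The discretized kernel therefore has $\sum|\lambda_i|=O(\log^2k)$. Now use $\tau_k\le(\sum|\lambda_i|)^2/k$.

For distances, $N$ spheres divide $\mathbb R^d$ into $O(N^d)$ cells. So balls of a fixed radius have $O(N^d)$ traces, and the packing lemma gives the upper bound. For the lower bound take $t=1/4$ and $F$ uniform on $[-1,2]^d$. Summing a rank-$k$ approximation over the shifts of $y$ by $\{-1,0,1\}^d$ gives one for convolution with the ball on the unit torus. The eigenvalues there are the Fourier coefficients $b_\xi$ of the ball, and $b_\xi^2\le C|\xi|^{-d-1}$.

A small shift by $\varepsilon$ changes the indicator of the ball by at least $c\varepsilon$ in squared norm. Frequencies $|\xi|\le K$ contribute at most $C\varepsilon^2K$ to this. Taking $\varepsilon$ a small multiple of $1/K$ gives $\sum_{|\xi|>K}b_\xi^2\ge c/K$. Removing any $k$ terms leaves at least $c/K-CkK^{-d-1}$. With $K$ a large multiple of $k^{1/d}$, we get $\tau_k\ge ck^{-1/d}$.

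For the last kernel the eigenvalues are $F\{x\}\prod_{i\ge3}G_i\{x\}$. Their $(m-1)$th roots sum to at most one, so $\lambda_i\le i^{1-m}$. Uniform distributions on $2k$ points attain the resulting order.

*(c)* On the bounded range of $x_1+\dots+x_m$, expand the indicator in a Fourier series. Its coefficients, and those of $F$, are $O(1/|\xi|)$. Hence $a_j$ is a function of $x_1+\dots+x_j$ with coefficients $O(|\xi|^{j-m-1})$. Let $V$ consist of the trigonometric polynomials of degree at most $k$. Since the density is bounded, $\omega_{2k+1}(a_j)=O(k^{2j-2m-1})$. The $j$th term of $\Sigma_k(F)$ is therefore $O(k^{j-2m})=O(k^{-m})$. □

## References

Berg, T., Ordentlich, O. and Shayevitz, O. (2024). Statistical inference with limited memory: a survey. arXiv:2312.15225.

Blom, G. (1976). Some properties of incomplete U-statistics. *Biometrika* **63**, 573–580.

Crouch, M., McGregor, A., Valiant, G. and Woodruff, D.P. (2016). Stochastic streams: sample complexity vs. space complexity. *Proc. 24th European Symposium on Algorithms*, 32:1–32:15.

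Deshpande, A., Rademacher, L., Vempala, S. and Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. *Theory Comput.* **2**, 225–247.

Diakonikolas, I., Gouleakis, T., Kane, D.M. and Rao, S. (2019). Communication and memory efficient testing of discrete distributions. arXiv:1906.04709.

Frieze, A., Kannan, R. and Vempala, S. (2004). Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM* **51**, 1025–1041.

Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Griffiths, P. and Harris, J. (1979). Algebraic geometry and local differential geometry. *Ann. Sci. École Norm. Sup.* **12**, 355–452.

Guha, S. and McGregor, A. (2009). Stream order and order statistics: quantile estimation in random-order streams. *SIAM J. Comput.* **38**, 2044–2059.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* **69**, 217–232.

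Holst, U. (1987). Recursive estimation of quantiles using recursive kernel density estimators. *Seq. Anal.* **6**, 219–237.

Hössjer, O. (1997). Recursive U-quantiles. *Seq. Anal.* **16**, 119–129.

Kong, X. and Zheng, W. (2021). Design based incomplete U-statistics. *Statist. Sinica* **31**. arXiv:2008.04348.

Lin, T.-C., Kim, I.H. and Hsieh, M.-H. (2023). A new operator extension of strong subadditivity of quantum entropy. *Lett. Math. Phys.* **113**, 68.

Lyu, Z. and Huang, Z. (2026). Optimal sample complexity for streaming entropy estimation. arXiv:2612.32352.

Matoušek, J. (1999). *Geometric Discrepancy.* Springer, Berlin.

Queyranne, M. (1998). Minimizing symmetric submodular functions. *Math. Programming* **82**, 3–12.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

Serfling, R.J. (1984). Generalized L-, M- and R-statistics. *Ann. Statist.* **12**, 76–86.

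Sherstov, A.A. (2012). The communication complexity of gap Hamming distance. *Theory Comput.* **8**, 197–208.

Smolin, J.A., Verstraete, F. and Winter, A. (2005). Entanglement of assistance and multipartite state distillation. *Phys. Rev. A* **72**, 052317.

Spielman, D.A. and Srivastava, N. (2012). An elementary proof of the restricted invertibility theorem. *Israel J. Math.* **190**, 83–91.

Tao, T. (2016). A symmetric formulation of the Croot–Lev–Pach–Ellenberg–Gijswijt capset bound. Blog post.

Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434.

Wu, Z., Wang, Z. and Deng, M. (2026). The cost of working memory in streaming mean estimation. arXiv:2610.39540.
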